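# Optimal Rates for Evaluating the Mean and Covariance of Constrained Exploration from Black-Box Projections

Claude

*Autonomous unpublished manuscript*

Abstract— **The bias correction of Gros and Zanon for the Deterministic Policy Gradient uses the mean and covariance of a disturbance projected on the feasible inputs of an MPC scheme. Sampling $N$ projections delivers these moments with an error of order $N^{-1/2}$. We determine the best possible order for a fixed number $m$ of inputs, symmetric log-concave disturbances, and exact black-box projections. It is $N^{-2/k}$ for deterministic rules and $N^{-1/2-2/k}$ for randomized rules. Here $k=m$ for closed feasible sets, $k=m-1$ for convex sets and $k=m-2$ for convex cones, provided that $k\ge1$. For Gaussian disturbances, we also show that sampling is nearly optimal for the mean when $m$ is large. On a one-step example, we find exactly how fast $N$ must grow, as the exploration vanishes, for a precomputed correction to deliver the right gradient.**

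## I. Introduction

Model Predictive Control (MPC) is an attractive policy class for Reinforcement Learning because it handles hard constraints. The Deterministic Policy Gradient method [13] can tune an MPC scheme from data, but it has to perturb the inputs. A common way to keep the perturbed inputs feasible is to project them on the feasible set [12].

Gros and Zanon [9] showed that this projection biases the classic compatible advantage function approximation. They removed the bias using the mean and covariance of the projected exploration; a similar correction appears in [8]. They propose to estimate these moments by sampling, at the price of one optimization problem per sample, and report knowing no simple alternative. Later work avoids the computation by tightening the constraints, which changes the policy [11].

We establish how far this sampling step can be improved. Under Assumption 1 below, the smallest worst-case error achievable with $N$ projections has the following order, up to constants depending on $m$ and on the disturbance.

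| Feasible inputs | Deterministic | Randomized |
|---|---|---|
| Closed set, $m\ge1$ | $N^{-2/m}$ | $N^{-1/2-2/m}$ |
| Convex set, $m\ge2$ | $N^{-2/(m-1)}$ | $N^{-1/2-2/(m-1)}$ |
| Convex cone, $m\ge3$ | $N^{-2/(m-2)}$ | $N^{-1/2-2/(m-2)}$ |

With three inputs, for instance, the exponent $1/2$ improves to $7/6$, $3/2$ and $5/2$, and no further. The first row is the least expected. The projection on a nonconvex set is discontinuous, yet its covariance can be computed at the rate of a twice differentiable integrand.

The closest results come from numerical integration and geometry. Katscher, Novak and Petras [10] obtained the exponents of the first row for the integral of a convex function. Cornelissen, Apers and Gribling [6] obtained those of the second row, up to logarithms, for the volume of a convex body given by a membership oracle. Like them, we first approximate and then sample the remainder. Our lower bounds use Bakhvalov's method [2] and, for convex sets, the disjoint caps of [6], [7].

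The covariance is a different kind of functional, as it is quadratic in the *gradient* of a nonsmooth convex function. Chazal, Cohen-Steiner and Mérigot [5] proved that a perturbation of size $\delta$ of a compact set changes the projection by $O(\sqrt\delta)$ in the mean. A direct use of this estimate loses half of the exponent $2/k$. We avoid the loss by integrating by parts and by constructing a pointwise envelope of the squared gradient error, with integral $O(\delta)$, from which one can sample. We also show that fixed nodes approximate the squared distance to any closed set to second order, and that nodes on a set of codimension two suffice for cones.

Section II sets up the problem. Section III constructs the optimal rules, and Section IV proves the lower bounds. Section V works out the effect on the policy gradient in an example, and Section VI concludes.

## II. Background

Fix a state $s$. Let $U\subset\mathbb R^m$ be the set of feasible first inputs of the MPC scheme, and let $\pi_\theta\in U$ be the input that it selects. For a disturbance $d=\sqrt\sigma z$, the applied input $\pi_\theta+e$ is a point of $U$ nearest to $\pi_\theta+d$.

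### A. Corrected Advantage Function Approximation

Let $\mu_e$ and $\Sigma_e$ be the mean and covariance of $e$. The approximation proposed in [9] is

$$\hat A^w=w^\top\nabla_\theta\pi_\theta\,M(e-\eta),\qquad M=\sigma\Sigma_e^{-1},\quad\eta=\mu_e.\tag{1}$$

The weights $w$ minimize $\mathbb E[(Q-\hat V-\hat A^w)^2]$, where $Q$ is the action-value function and $\hat V$ is a baseline. The policy gradient is then estimated by $\mathbb E[\nabla_\theta\pi_\theta\nabla_a\hat A^w]$.

We normalize by setting $K=(U-\pi_\theta)/\sqrt\sigma$, so that $0\in K$. Let $\Pi_K(x)$ be a point of $K$ nearest to $x$, with ties broken in an arbitrary measurable way. Define

$$\mu(K)=\mathbb E[\Pi_K(z)],\quad S(K)=\mathbb E[\Pi_K(z)\Pi_K(z)^\top],\quad\Sigma(K)=S-\mu\mu^\top.$$

Then $\mu_e=\sqrt\sigma\,\mu$ and $\Sigma_e=\sigma\Sigma$.

### B. Rules Based on Projections

**Assumption 1:** The following holds throughout.

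a. The vector $z$ has a known, even, log-concave density $p$ with identity covariance.

b. The set $K$ belongs to a known class $\mathcal K$. This is either the closed sets containing $0$ (we then set $k=m$), the closed convex sets containing $0$ ($k=m-1$), or the closed convex cones ($k=m-2$). In each case $k\ge1$.

c. The set $K$ is accessible only through exact evaluations of $\Pi_K$, and only these evaluations are counted.

Assumption 1a covers the Gaussian distribution and the uniform distributions on a cube or a ball. We use two standard consequences of it: $p(x)\le Ce^{-c\|x\|}$, and $p$ is positive and Lipschitz near $0$. The cones in 1b are the limits of $K$ as $\sigma\to0$ when $U$ is convex. Assumption 1c treats the solver as a black box. For nonconvex sets it requires global solutions.

A *rule* evaluates $\Pi_K$ at no more than $N$ points and returns $(\hat\mu,\hat\Sigma)$. Each point may depend on the previous answers and, for a randomized rule, on a random seed. The minimax error is

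$$\mathcal E(N)=\inf_{\text{rules}}\ \sup_{K\in\mathcal K}\ \mathbb E\Big[\big(\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|\big)^2\Big]^{1/2},\tag{2}$$

where the supremum includes the tie-breaking. We treat both kinds of rules at once by setting

$$\alpha=\frac2k\ \text{ (deterministic)},\qquad\alpha=\frac12+\frac2k\ \text{ (randomized)}.\tag{3}$$

We write $B_R$ for the closed ball of radius $R$ centered at $0$. Unless stated otherwise, $c,C>0$ depend only on $m$ and $p$.

The following potential is classical [1].

**Lemma 1:** For a closed set $K\ni0$, the function

$$\varphi_K(x)=\sup_{y\in K}\Big(x^\top y-\tfrac12\|y\|^2\Big)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,K)^2\tag{4}$$

is convex. The point $\Pi_K(x)$ is a subgradient at $x$, of norm at most $2\|x\|$. In particular, $\varphi_K$ is $2R$-Lipschitz on $B_R$, and $\Pi_K=\nabla\varphi_K$ almost everywhere.

*Proof:* The function is a supremum of affine functions, and the supremum is attained at $y=\Pi_K(x)$. Since $0\in K$, we have $\|x-y\|\le\|x\|$. ■

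One projection therefore reveals $\varphi_K(x)$, even where the nearest point is not unique. We also obtain $\|\mu\|\le2\sqrt m$ and $\Sigma\preceq4mI$.

## III. Evaluating the Exploration Moments

In this section we construct rules with error $O(N^{-\alpha})$. The first step replaces $K$ by a known set with nearly the same potential. For convex sets, we use the construction of Dudley [7] and Bronshteyn and Ivanov [3]. An *$h$-net* of a set is a finite collection of nodes such that every point of the set is within distance $h$ of a node.

**Lemma 2:** For $h\in(0,1]$, there are at most $Ch^{-k}$ nodes, independent of $K\in\mathcal K$, whose projections determine a closed set $P$ with $0\in P\subset K$ and

$$0\le\varphi_K-\varphi_P\le2h^2\quad\text{on }B_1.\tag{5}$$

*Proof:* The left inequality follows from $P\subset K$. We prove the right one for each class.

*Closed sets.* Project an $h$-net of $B_{3/2}$, and let $P$ consist of the answers and $0$. Take $x\in B_1$ and $y=\Pi_K(x)$. There is a node of the form $(x+y)/2+\xi$ with $\|\xi\|\le h$. Write its projection as $y+v\in P$. This point is at least as close to the node as $y$ is, which gives

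$$\|v\|^2\le(x-y)^\top v+2\xi^\top v.$$

It follows that

$$\varphi_K(x)-\varphi_P(x)\le\tfrac12\|v\|^2-(x-y)^\top v\le2h\|v\|-\tfrac12\|v\|^2\le2h^2.$$

*Convex sets.* Let $y\in K$, let $v$ be a unit vector and $t>0$, and let $y'=\Pi_K(y+tv+\xi)$ with $\|\xi\|\le h$. The optimality condition $(y+tv+\xi-y')^\top(y-y')\le0$ yields

$$t\,v^\top(y-y')\le h\|y-y'\|-\|y-y'\|^2\le h^2/4.\tag{6}$$

Project an $h$-net of the sphere of radius 2, and let $P$ be the convex hull of the answers and $0$. For $y\in(K\cap B_1)\setminus P$, let $v$ be the unit vector pointing from $\Pi_P(y)$ to $y$. Then $v^\top(y-y')\ge\operatorname{dist}(y,P)$ for all $y'\in P$. Choosing $t\ge1$ with $\|y+tv\|=2$ in (6) gives

$$\operatorname{dist}(y,P)\le h^2/4\qquad\text{for all }y\in K\cap B_1.\tag{7}$$

For $x\in B_1$ we have $\Pi_K(x)\in B_1$. Hence the distances from $x$ to $K$ and to $P$ differ by at most $h^2/4$. Both are at most 1, so (5) follows.

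*Convex cones.* Let $\Gamma$ be the set of points of $B_{4m+2}$ with at least two integer coordinates. It lies in finitely many affine subspaces of dimension $m-2$, so it has an $h$-net of size at most $Ch^{-k}$. Let $P$ be the convex cone generated by the projections of this net. It again suffices to prove (7).

Take a unit vector $y\in K\setminus P$, and define $v$ as before. Then $v^\top y=\operatorname{dist}(y,P)$, and $v^\top y'\le0$ for $y'\in P$. Rounding $(\sqrt m+2)y$ to the integer lattice shows that this point is within $\sqrt m/2+1$ of a node. As $\Pi_K$ is nonexpansive, we obtain $v^\top y\le1/2$.

By the Cauchy–Binet formula, the squared $2\times2$ minors of the matrix $[\,y\ \ v\,]$ sum to at least $3/4$. Some $2\times2$ submatrix $T$ therefore has $|\det T|\ge1/m$, so that $\|T^{-1}\|_{\infty\to\infty}\le2m$. Round $T(m+1,m+1)^\top$ to an integer vector and apply $T^{-1}$. This gives $t',t\in[1,2m+1]$ with $t'y+tv\in\Gamma$. Using (6) at the point $t'y\in K$, we obtain $tt'\operatorname{dist}(y,P)\le h^2/4$, which proves (7). ■

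For nonconvex sets, (5) does not make $\Pi_K$ and $\Pi_P$ uniformly close. The next lemma identifies, from the approximation alone, where they can differ. A related integral bound, for subdifferentials on balls of a fixed radius, is given in [4].

**Lemma 3:** Let $\psi$ be smooth, convex and $L$-Lipschitz on a compact interval $I$, and let $\delta>0$. There is a function $W\ge0$, determined by $\psi$, $L$ and $\delta$, with $\int_IW\le16L\delta$ and the following property. Every convex $L$-Lipschitz function $\varphi$ with $|\varphi-\psi|\le\delta$ on $I$ satisfies $(\varphi'-\psi')^2\le W$ almost everywhere.

*Proof:* Define

$$D(t,y)=\psi(t)-yt-\min_{t'\in I}\big(\psi(t')-yt'\big),$$

$$Y(t)=\{y\in[-L,L]:D(t,y)\le2\delta\},\qquad W(t)=2\int_{Y(t)}|y-\psi'(t)|\,dy.$$

The function $D$ is nonnegative and convex in each argument. Hence $Y(t)$ is an interval, and it contains $\psi'(t)$. It also contains $\varphi'(t)$, because $t$ minimizes $t'\mapsto\varphi(t')-\varphi'(t)t'$. This proves the pointwise bound.

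For fixed $y$, the convex function $D(\cdot,y)$ has variation at most $4\delta$ on the set where it is at most $2\delta$. Since $|\partial_tD|=|y-\psi'(t)|$, Fubini's theorem gives

$$\int_IW=2\int_{-L}^{L}\int_{\{t:\,D(t,y)\le2\delta\}}|\partial_tD|\,dt\,dy\le16L\delta.\qquad■$$

**Theorem 1:** Under Assumption 1, $\mathcal E(N)\le CN^{-\alpha}$. The deterministic rule uses one fixed batch of nodes, and the randomized rule uses two batches.

*Proof:* *Step 1: a weight on the unit ball.* Let $q\ge0$ be a known bounded function that vanishes outside $B_1$ and whose distributional derivatives are finite measures. Let $\|q\|_*$ be the sum of $\|q\|_\infty$ and the total variations of these measures. Write $\varphi=\varphi_K$, and use subscripts for partial derivatives. We claim that $n\ge0$ projections suffice to evaluate all the integrals $\int\varphi_iq$ and $\int\varphi_i\varphi_jq$ with root-mean-square error at most

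$$C\|q\|_*(1+n)^{-\alpha}.\tag{8}$$

For $n$ below a constant, we return zero. Otherwise, apply Lemma 2 with $h=Cn^{-1/k}\le1$, using at most $n/2$ projections. Let $\psi$ be a mollification of $\varphi_P$ at radius $h^2/4$, and set $u=\varphi-\psi$ and $\delta=3h^2$. The function $\psi$ is known, smooth and convex. On $B_1$ we have $\|\nabla\psi\|\le4$ and $|u|\le\delta$.

As $u$ is locally Lipschitz, integration by parts gives

$$\int\varphi_iq=\int\psi_iq-\int u\,d(\partial_iq),\tag{9a}$$

$$\int\varphi_i\varphi_jq=\int\psi_i\psi_jq-\int u\,d\nu_{ij}+\int u_iu_jq,\tag{9b}$$

where $\nu_{ij}=2\psi_{ij}q+\psi_j\partial_iq+\psi_i\partial_jq$ is a known signed measure on $B_1$.

Convexity gives $|\psi_{ij}|\le\operatorname{tr}\nabla^2\psi$, and the divergence theorem gives $\int_{B_1}\operatorname{tr}\nabla^2\psi\le C$. Hence $\nu_{ij}$ has total variation at most $C\|q\|_*$.

Next, apply Lemma 3 with $L=4$ on every chord of $B_1$ parallel to a coordinate axis, and sum over the axes. This yields a known function $W$, measurable by its explicit formula, such that

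$$|u_iu_j|\le W\ \text{ a.e. on }B_1,\qquad\int_{B_1}W\le C\delta.\tag{10}$$

Every term of (9) involving $u$ is thus at most $C\delta\|q\|_*$ in absolute value. The deterministic rule drops these terms, which proves (8) in that case.

The randomized rule estimates each of them. For a term $\int u\,d\nu$, let $\|\nu\|$ be the total variation of $\nu$. Draw $X$ from $|\nu|/\|\nu\|$ and form

$$\|\nu\|\,\frac{d\nu}{d|\nu|}(X)\,u(X).$$

For the last term of (9b), draw $X$ with density $Wq/\int Wq$ and form

$$\Big(\int Wq\Big)\frac{u_i(X)u_j(X)}{W(X)}.$$

If a normalizing constant vanishes, so does the corresponding term. By Lemma 1, each sample costs one projection. Both estimators are unbiased and almost surely bounded by $C\delta\|q\|_*$. We share the remaining projections equally among the terms and average. The error is at most $C\delta\|q\|_*n^{-1/2}$, which is (8).

*Step 2: the density $p$.* Set $A_0=B_1$ and $A_l=B_{2^l}\setminus B_{2^{l-1}}$ for $l\ge1$. With $R=2^l$, define $q_l(x)=R^m(p\mathbf 1_{A_l})(Rx)$. Each class is invariant under scaling, and $\Pi_K(Rx)/R$ is a projection of $x$ on $K/R$. The contributions of $A_l$ to $\mu$ and $S$ are therefore $R$ and $R^2$ times the integrals of Step 1 for $K/R$ and $q_l$.

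On any line, $q_l$ is a sum of at most two unimodal functions with disjoint supports, so its variation is at most $4\|q_l\|_\infty$. Consequently $\|q_l\|_*\le CR^me^{-cR}$. We assign $\lfloor2^{-l-1}N\rfloor$ projections to $A_l$. By (8) and Minkowski's inequality, the total error on $\mu$ and $S$ is at most

$$CN^{-\alpha}\sum_{l\ge0}2^{l(m+2+\alpha)}e^{-c2^l}\le CN^{-\alpha}.$$

Finally, we project $\hat\mu$ on $B_{2\sqrt m}$, which contains $\mu$, and return $\hat\Sigma=\hat S-\hat\mu\hat\mu^\top$. ■

## IV. Lower Bounds for MPC-Based Policies

We now show that Theorem 1 cannot be improved, even when the covariance is well conditioned. Every closed set $K\ni0$ arises from an MPC scheme, namely

$$\pi_\theta=\arg\min_{a}\ \|a-\theta\|^2\quad\text{s.t.}\quad a-\theta\in\sqrt\sigma K.\tag{11}$$

We construct schemes with $2N$ optional constraints, such that one projection detects at most one of them. Below, $\mu_1$ is the first coordinate of $\mu$.

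**Lemma 4:** For each class and each $N\ge1$, there are sets $K_\omega\in\mathcal K$, indexed by $\omega\in\{0,1\}^{2N}$, with the following properties.

(i) There are disjoint sets $\Omega_j$ such that $\Pi_{K_\omega}(x)$ depends only on $\omega_j$ when $x\in\Omega_j$, and does not depend on $\omega$ when $x\notin\bigcup_j\Omega_j$.

(ii) The map $\omega\mapsto\operatorname{tr}S(K_\omega)$ is affine, and the coefficient of each $\omega_j$ has absolute value at least $cN^{-1-2/k}$. If $p$ is Gaussian, the same holds for $\mu_1(K_\omega)$.

(iii) $\Sigma(K_\omega)\succeq cI$.

In the convex classes the sets are polyhedral. In the closed class they have nonempty interior, and they are connected if $m\ge2$.

*Proof:* Choose $r,p_0,\Lambda>0$ such that $p\ge p_0$ on $B_r$, $p$ is $\Lambda$-Lipschitz on $B_r$, and $r\Lambda\le p_0/2$. Let $h=c_0N^{-1/k}$ with $c_0$ small.

Property (i) makes both maps in (ii) affine. It thus suffices to show that imposing a single constraint changes them by at least $ch^{k+2}$. For Gaussian $p$ we use the integration by parts formula

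$$\mu_1(K)=\mathbb E[z_1\varphi_K(z)].\tag{12}$$

Note that imposing a constraint never increases $\varphi_K$.

*Closed sets.* Take $2N$ disjoint closed balls of radius $h$ in $B_r\cap\{x_1\ge r/4\}$, with centers $o_j$ and interiors $\Omega_j$. Let $K_\omega=\mathbb R^m\setminus\bigcup_{\omega_j=1}\Omega_j$. Property (i) holds with a fixed tie-breaking at the centers.

Removing $\Omega_j$ sends $o_j+\xi$ to $o_j+h\xi/\|\xi\|$. The change in $\operatorname{tr}S$ is

$$\int_{\|\xi\|<h}\Big[h^2-\|\xi\|^2+2\,o_j^\top\xi\,\Big(\frac h{\|\xi\|}-1\Big)\Big]p(o_j+\xi)\,d\xi.$$

The last term in the bracket is odd, so we may subtract $p(o_j)$ from its weight. Its contribution is then at most $r\Lambda\int(h^2-\|\xi\|^2)\,d\xi$ in absolute value. The total is therefore at least $\frac{p_0}2\int(h^2-\|\xi\|^2)\,d\xi\ge ch^{m+2}$.

The potential decreases by $\frac12(h-\|\xi\|)^2$ on $\Omega_j$, so (12) gives the bound for $\mu_1$.

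*Convex classes.* For convex sets, write $\bar x=x$ and $\rho(x)=r/2$. For cones, write $\bar x=(x_1,\dots,x_{m-1})$ and $\rho(x)=x_m$. In both cases $\bar x\in\mathbb R^{k+1}$. Take $2N$ unit vectors $v_j\in\mathbb R^{k+1}$ within angle $\pi/4$ of the positive first axis, with pairwise angles larger than $2h$. Define

$$K_0=\{y:\|\bar y\|\le\rho(y)\},\qquad\ell_j(y)=v_j^\top\bar y-\rho(y)\cos h,$$

$$K_\omega=\{y\in K_0:\ \ell_j(y)\le0\text{ whenever }\omega_j=1\}.$$

If a nonzero $y\in K_0$ has $\ell_j(y)\ge0$, then $\bar y$ is within angle $h$ of $v_j$. Hence

$$y\in K_0,\ \ell_j(y)\ge0\quad\Longrightarrow\quad\ell_i(y)\le0\ \text{ for all }i\ne j.\tag{13}$$

The sets $\Omega_j=\{x:\ell_j(\Pi_{K_0}(x))>0\}$ are therefore disjoint. The point $\Pi_{K_0}(x)$ lies in $K_\omega$ unless $x\in\Omega_j$ for some $j$ with $\omega_j=1$. In that case, the projection of $x$ on $K_0\cap\{\ell_j\le0\}$ satisfies $\ell_j=0$, so it lies in $K_\omega$ by (13). This proves (i).

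On $\Omega_j$, the vector $\bar x$ is within angle $h$ of $v_j$, so that $x_1\ge\|\bar x\|/2$. The change in the integrand of (12) thus has a constant sign. It remains to find a region where the changes are large.

For convex sets, a cut never increases the norm of the projection, since $\|\Pi_{K_\omega}(x)\|\le\min(\|x\|,\rho)$. Consider the points with $3\rho/2\le\|x\|\le2\rho$ within angle $h/4$ of $v_j$. They form a subset of $B_r$ of volume at least $ch^k$. The projection of such a point on the hyperplane $\ell_j=0$ has squared norm at most

$$\rho^2\cos^2h+\rho^2h^2/4\le\rho^2(1-h^2/2).$$

It is therefore the projection on the cut ball, and $\|\Pi(x)\|^2$ decreases by at least $ch^2$. The distance to the set, initially at least $\rho/2$, increases by at least

$$\rho(1-\cos h)-2\rho\big(1-\cos(h/4)\big)\ge ch^2.$$

Hence $\varphi$ also decreases by at least $ch^2$ on this region, and (ii) follows.

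For cones we have $\|\Pi_K(x)\|^2=2\varphi_K(x)$, so it suffices to examine the potential. Consider the points with $r/4\le\|\bar x\|\le r/2$ and $\|\bar x\|/2\le x_m\le3\|\bar x\|/4$, and with $\bar x$ within angle $h/2$ of $v_j$. They form a subset of $B_r$ of volume at least $ch^k$. Their distance to $K_0$ is $(\|\bar x\|-x_m)/\sqrt2\ge c$. Their distance to $\{\ell_j\le0\}$ is at least $\ell_j(x)/\sqrt2$, and

$$\ell_j(x)-(\|\bar x\|-x_m)\ge x_m(1-\cos h)-\|\bar x\|\big(1-\cos(h/2)\big)\ge ch^2.$$

The potential decreases by at least $ch^2$ there, which gives (ii).

*Conditioning.* In each construction, all the sets contain a fixed ball $B\subset B_r$ of radius $r/8$. Its center is $(0,\dots,0,r/2)$ for cones and $0$ otherwise. For any unit vector $v$,

$$v^\top\Sigma v\ge p_0\min_{t\in\mathbb R}\int_B(v^\top x-t)^2\,dx\ge c.$$

*Polyhedrality.* In the convex classes, exhaust the interior of $K_0$ by increasing polyhedral subsets of $K_0$ that belong to $\mathcal K$ and contain $B$. Replacing $K_0$ by any of them preserves (13), hence (i), and it preserves (iii). The projections on these subsets, with or without a cut, converge pointwise to the original ones. By dominated convergence, so do the finitely many coefficients in (ii). A subset far enough in the sequence therefore has all three properties. ■

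We combine this construction with Bakhvalov's argument [2], in the following form.

**Lemma 5:** Let $T(\omega)=T_0+\sum_{j=1}^{2N}\tau_j\omega_j$ with $|\tau_j|\ge\tau$, and let $\hat T$ be computed by reading at most $N$ bits of $\omega$. If the procedure is deterministic, then $|\hat T-T|\ge\tau N/2$ for some $\omega$. If it is randomized and $\omega$ is uniform, then

$$\mathbb P\big[\,|\hat T-T|\ge\tau\sqrt{N/8}\,\big]\ge1/24.$$

*Proof:* Fix the seed and the bits that were read. The unread bits give $T$ a range of at least $\tau N$, which proves the first claim.

For uniform $\omega$, the conditional law of $T$ is that of a constant plus $X/2$. Here $X=\sum\pm\tau_j$ has independent uniform signs and at least $N$ terms. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, the Paley–Zygmund inequality gives $\mathbb P[X^2\ge N\tau^2/2]\ge1/12$. By symmetry, at least half of this probability corresponds to deviations away from $\hat T$. ■

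**Theorem 2:** Under Assumption 1, for all $N\ge1$,

$$cN^{-\alpha}\le\mathcal E(N)\le CN^{-\alpha}.$$

The lower bound already holds for sets with $\Sigma\succeq cI$, which can be taken polyhedral in the convex classes. For Gaussian $p$, it holds for the mean alone.

*Proof:* The upper bound is Theorem 1. On the sets of Lemma 4, each projection can be simulated by reading at most one bit. A rule yields the estimate

$$\hat T=\operatorname{tr}\hat\Sigma+\min(\|\hat\mu\|,2\sqrt m)^2$$

of $T=\operatorname{tr}S$, and $|\hat T-T|\le C(\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|)$. Lemma 5 with $\tau=cN^{-1-2/k}$ gives the lower bound. For Gaussian $p$, apply the same lemma to $T=\mu_1$. ■

The constants in Theorem 2 depend on $m$, which leaves room for a large gain over sampling when there are many inputs. For convex $K$, the sample mean has mean-square error $\operatorname{tr}\Sigma/N\le m/N$. We show next that this is nearly optimal in $m$ and $N$ jointly.

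**Theorem 3:** Let $p$ be Gaussian. For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $m_\varepsilon$, depending only on $\varepsilon$, with the following property. For all $m\ge m_\varepsilon$, all $N\ge1$ and every randomized rule, some polyhedral cone $K\subset\mathbb R^m$ with $\Sigma(K)\succeq c_\varepsilon I$ satisfies

$$\mathbb E\|\hat\mu-\mu(K)\|^2\ge c_\varepsilon\,m\,N^{-1-\varepsilon}.$$

*Proof:* Let $m_\varepsilon=\lceil4/\varepsilon\rceil+2$. Split the coordinates into $\lfloor m/m_\varepsilon\rfloor$ blocks of size $m_\varepsilon$, and leave the remaining ones unconstrained. In each block, take a cone from Lemma 4 with its own independent uniform bits. Let $K$ be the product.

The covariance is block diagonal, so $\Sigma\succeq c_\varepsilon I$. The projection acts blockwise and reads at most one bit per block. Fix a block and condition on the bits of all the others. By Lemma 5, the first coordinate of its mean is estimated with mean-square error at least $c_\varepsilon N^{-1-\varepsilon}$.

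There are at least $m/(2m_\varepsilon)$ blocks. Summing over them proves the bound on average over $K$, and hence for some $K$. ■

## V. Example

We now translate these rates into errors on the policy gradient. Consider the scheme (11) at $\theta=0\in\mathbb R^m$, with a Gaussian disturbance and $\sigma\le1$. Take a one-step problem with

$$Q(s,a)=b+g^\top a,\qquad\hat V=0,\qquad b^2+\|g\|^2\le1.$$

Here $\nabla_\theta\pi_\theta=I$, the true policy gradient is $g$, and $b$ is the error of the baseline.

The feasible set does not depend on the state, so we compute the correction once. A rule uses $N$ projections to return a vector $\eta$ and an invertible matrix $M$. These replace the exact values in (1), and the least-squares problem is solved exactly. Let $\hat g=M^\top w$ be the resulting gradient estimate, and let $\Delta=\sup_{b,g}\|\hat g-g\|$.

**Corollary 1:** Fix a sufficiently small $\lambda>0$. Up to constants depending on $m$ and $\lambda$,

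$$\inf_{\text{rules}}\ \sup_{K\in\mathcal K,\ \Sigma(K)\succeq\lambda I}\ \mathbb E\big[\min(1,\Delta)^2\big]^{1/2}\asymp\min\big(1,\ \sigma^{-1/2}N^{-\alpha}\big).\tag{14}$$

As $\sigma\to0$, this worst-case error tends to zero if and only if $N\sigma^{k/4}\to\infty$ for deterministic rules, and if and only if $N\sigma^{k/(k+4)}\to\infty$ for randomized rules.

*Proof:* Let $\zeta=\mu_e-\eta$. The normal equations read

$$(\Sigma_e+\zeta\zeta^\top)(\hat g-g)=(b+g^\top\eta)\,\zeta,$$

so that

$$\Delta=\sqrt{1+\|\eta\|^2}\ \frac{\|\Sigma_e^{-1}\zeta\|}{1+\zeta^\top\Sigma_e^{-1}\zeta}\asymp\sqrt{1+\|\eta\|^2}\ \frac{\|\zeta\|}{\sigma+\|\zeta\|^2}.$$

For the upper bound, take $\eta=\sqrt\sigma\,\hat\mu$ with $\hat\mu$ from Theorem 1. Then $\eta$ is bounded and $\Delta\le C\|\zeta\|/\sigma$.

For the lower bound, we have $\Delta\ge c\|\zeta\|/\sigma$ when $\|\zeta\|\le\sqrt\sigma$. Otherwise $\Delta\ge c$, because $\|\zeta\|\le\|\eta\|+2\sqrt m$. By Lemmas 4 and 5, every rule has a set $K_\omega$ on which $\|\zeta\|\ge c\sqrt\sigma N^{-\alpha}$ with probability at least $1/24$. This proves (14), and the thresholds follow from (3). ■

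The corollary concerns a correction that is computed once and reused. If the rule is rerun with fresh randomness at every visit, its errors can average out, and (14) need not hold.

## VI. Conclusions

We determined the minimax rates for computing the mean and covariance of projected exploration, for symmetric log-concave disturbances and exact black-box projections. For a fixed number of inputs, randomized rules improve on the sampling procedure of [9] by a power of $N$, even on arbitrary closed sets, and we identified the best such power. For Gaussian disturbances and many inputs, sampling is nearly optimal for the mean.

Our rules save projections, and we have not bounded their other arithmetic. The lower bounds use a number of constraints that grows with $N$. They do not cover methods that read the constraints directly, or gradient estimators that do not rely on these moments. The optimal dependence on $m$ for the covariance remains open.
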